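# Policy Mirror Descent Beyond Gradient Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy mirror descent (PMD) finds the best policy in a convex class under variational gradient dominance (VGD). This condition excludes spurious stationary points. It also excludes plateaus, and thereby assumes exploration away: its constant is exponential in the horizon even in tabular problems. We show that plateaus need not be excluded. In every episodic MDP, and for every $d$-dimensional linear or log-linear policy class, convex or not, an on-policy variant of PMD uses polynomially many episodes and returns a policy whose value is close to that of a *trap*. A trap is an exact stationary point of an optimistic version of the MDP that is nearly correct along the trap's own trajectories. Agnostic policy learning is therefore tractable whenever traps are near-optimal. This holds under VGD, and also in hard exploration problems where the VGD constant is exponential. An exponential lower bound shows that the result fails if closeness to the true MDP is required uniformly over the class.

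## 1 Introduction

Policy mirror descent improves a policy within a class $\Pi$ by repeatedly solving

$$\pi^{k+1}\in\arg\min_{\pi\in\Pi}\ \mathbb E_{s\sim\mu^k}\Big[\langle \widehat Q^k_s,\pi_s\rangle+\tfrac1\eta B(\pi_s,\pi^k_s)\Big].\tag{1}$$

Here $\mu^k$ is the occupancy measure of $\pi^k$, $\widehat Q^k$ estimates its action values, and $B$ penalizes movement. Classical analyses need $\Pi$ to be nearly closed under policy improvement. Sherman, Koren and Mansour (2025a) replaced closure by convexity of $\Pi$ together with *variational gradient dominance* of the expected cost $V$:

$$V(\pi)-V^\star(\Pi)\le C_\star\max_{\tilde\pi\in\Pi}\langle\nabla V(\pi),\pi-\tilde\pi\rangle+\epsilon_{\rm vgd}\qquad\text{for all }\pi\in\Pi.\tag{2}$$

They proved convergence to the best in-class value $V^\star(\Pi)$ at a rate polynomial in $C_\star$ and independent of the number of states. Sample complexity bounds followed (Sherman et al., 2025b).

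Condition (2) makes two demands. It forbids bad stationary points, and through $C_\star$ it forbids plateaus, where the gradient is nonzero but too small to be useful. The second demand removes the exploration problem. A tabular chain with one distant reward is easy to learn, yet has $C_\star=2^{\Omega(H)}$ (Appendix A.2). Policy optimization methods that do explore rely on closure or on an accurate critic (Agarwal et al., 2020; Zanette et al., 2021). For general classes, exploration is statistically intractable (Jia et al., 2023; Krishnamurthy et al., 2025).

This paper asks whether a stable absence of bad stationary points is enough by itself. The answer is yes for one notion of stability, and no for the most obvious alternative.

### 1.1 Main results

We consider an episodic MDP with horizon $H$ and costs $r\in[0,1]$.

**Definition 1 (Trap).** A *relaxation* of the MDP is a pair $(K,c)$, where $K$ is a set of states and $c\le r$ is a real-valued cost function. In the relaxation the agent pays $c$, and the episode stops free of charge on arrival at a state outside $K$. The *slack* of $(K,c)$ at a policy $\pi$ is

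$$\mathbb E^\pi[\text{number of steps cut off}]+\mathbb E^\pi\Big[\sum_{\text{steps played}}(r-c)(s_h,a_h)\Big].$$

A policy $\pi\in\Pi$ is a *$\delta$-trap* if it is an exact stationary point over $\Pi$ of some relaxation whose slack at $\pi$ is at most $\delta$. The *trap gap* is

$$\Gamma(\delta)=\sup\{V(\pi)-V^\star(\Pi):\pi\text{ is a }\delta\text{-trap}\}.$$

Every stationary point of $V$ is a $0$-trap. The sign restriction is what separates traps from plateaus. Erasing a distant reward would make a plateau stationary at almost no on-policy cost, but a relaxation can only make distant regions more attractive.

**Theorem (informal).** *In every MDP, for every $d$-dimensional linear or log-linear class, Algorithm 1 uses polynomially many episodes and with high probability returns $\hat\pi\in\Pi$ such that*

$$V(\hat\pi)-V^\star(\Pi)\le\Gamma(\delta)+\delta .$$

*The number of episodes does not depend on the number of states, on a VGD constant, or on a coverage coefficient.*

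The theorem makes no assumption on the environment. To our knowledge, it is the first agnostic guarantee for policy optimization that contains both learnability under VGD and polynomial tabular exploration. We complement it in three ways.

- **VGD gives a small trap gap.** Under (2), $\Gamma(\delta)\le\epsilon_{\rm vgd}+C_\star\cdot\mathrm{poly}\cdot\delta$ (Proposition 1).
- **A small trap gap does not need a small VGD constant.** With no coverage assumption, $\Gamma(\delta)\le\delta$ for tabular classes, and for convex classes that factor over the blocks of a block MDP or over information sets with perfect recall (Proposition 2). The gap is also small when such an exploration problem must be solved in order to reach a VGD problem (Proposition 3).
- **Slack must be measured on-policy.** There are instances in which every relaxation with small slack at *all* policies has the optimum as its only stationary point, yet learning takes $2^{\Omega(\sqrt H)}$ episodes (Theorem 2).

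### 1.2 Discussion: Traps vs. VGD

Sherman et al. (2025a) measure smoothness under the occupancy measure of the current policy, but state gradient dominance in absolute terms. Definition 1 makes the landscape condition local as well.

| Work | Condition for near-optimality | Policy class | Explores |
|---|---|---|---|
| Agarwal et al. (2020) | small transfer error of a linear critic, with bonuses | induced by the critic | Yes |
| Sherman et al. (2025a,b) | VGD with polynomial $C_\star$ | convex | No |
| **This work** | small trap gap | any compact subset of a linear or log-linear family | Yes |

- **Policy classes.** Every finite-dimensional convex class is linear in our sense (Appendix C). Infinite-dimensional convex classes, which Sherman et al. allow, are not covered. Neither are general neural networks.
- **Rates.** Our polynomial has very large degree, and we have not tried to reduce it. When $C_\star$ is small, the existing bounds are much better. The contribution is a larger family of tractable problems.
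- **Trees.** If each state determines its history, as in autoregressive generation, stopping can be simulated by zero costs. Traps are then simply stationary points of optimistic cost functions.

### 1.3 Additional related work

**Landscapes and gradient dominance.** Bhandari and Russo (2024) give conditions that exclude spurious stationary points. Agarwal et al. (2021) exhibit exponentially small gradients and analyze a log-barrier, a device we also use. Recent guarantees still depend on a gradient domination constant (Cesani et al., 2026) or on coverage by the initial policy (Huang et al., 2026).

**Exploration.** Treating unknown states optimistically goes back to Kearns and Singh (2002) and Brafman and Tennenholtz (2002). The closest algorithm to ours is PC-PG (Agarwal et al., 2020), which combines a known set, an elliptical bonus and a cover of past policies. It handles linear MDPs, which we do not claim to do. Optimizing a functional of the occupancy measure in order to explore appears in Hazan et al. (2019).

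**Agnostic policy learning.** Jia et al. (2023) obtain a positive result under a combinatorial condition on the class. Krishnamurthy et al. (2025) prove an exponential lower bound that persists under policy completeness and constant coverability.

**Techniques.** Our passage to exact stationarity follows the variational principles of Ekeland (1974) and Borwein and Preiss (1987). Our pruning rule combines outlier removal (Dunagan and Vempala, 2004) with determinant doubling (Abbasi-Yadkori et al., 2011).

## 2 Preliminaries

**Episodic MDPs.** The finite state space is layered, $\mathcal S=\mathcal S_1\sqcup\dots\sqcup\mathcal S_H$, and there are $A$ actions. The value of a policy is $V(\pi)=\mathbb E^\pi\sum_{h=1}^H r(s_h,a_h)$. The learner can only run episodes from the initial distribution. Unmarked norms are Euclidean or operator norms, and $\|u\|_\Lambda^2=u^\top\Lambda u$.

**Policy classes.** Let $\mathcal X\subset\mathbb R^d$ be compact, with $\|x\|\le D$ on $\mathcal X$ and $D\ge1$. Each state comes with a known matrix $\Phi_s\in\mathbb R^{A\times d}$ satisfying $\|\Phi_s\|_F\le1$ and $\mathbf 1^\top\Phi_s=0$. Parameters may be shared across layers. The class $\Pi=\{\pi^x:x\in\mathcal X\}$ has one of two forms.

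- *Linear:* $\pi^x_s=\pi^0_s+\Phi_sx$, with all probabilities at least $p>0$. Set $\beta=1/p$. As in Sherman et al. (2025a), the floor can be supplied by $\epsilon$-greedy mixing, and $\Pi$ then denotes the mixed class.
- *Log-linear:* $\pi^x_s=\mathrm{softmax}(\Phi_sx)$. Set $\beta=2D+\log A$.

Write $\ell^x=\log\pi^x$ and $V(x)=V(\pi^x)$. In both cases, for $x,y\in\operatorname{conv}\mathcal X$ and $u\in\mathbb R^d$,

$$\begin{gathered}-\beta\le\ell^x_{s,a}\le0,\qquad|\partial_u\ell^x_{s,a}|\le\beta\|\Phi_su\|,\qquad|\partial_u^2\ell^x_{s,a}|\le\beta^2\|\Phi_su\|^2,\\ \|\ell^y_s-\ell^x_s\|\ge\|\Phi_s(y-x)\|.\end{gathered}\tag{3}$$

These bounds are verified in Appendix C.

**Stationarity.** A point $x\in\mathcal X$ is stationary for a smooth function $F$ if $\langle\nabla F(x),y-x\rangle\ge-o(\|y-x\|)$ as $y\to x$ in $\mathcal X$. Local minimizers are stationary. For convex $\mathcal X$, the condition is equivalent to $\langle\nabla F(x),y-x\rangle\ge0$ for all $y\in\mathcal X$.

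**Stopped occupancy measures.** For $K\subseteq\mathcal S$ and $s\in\mathcal S_h$, let

$$\mu_K^x(s)=\tfrac1H\Pr\nolimits^{\pi^x}(s_h=s\text{ and }s_1,\dots,s_h\in K).$$

This is a sub-probability measure, and we write $|\mu|$ for total mass. The value and slack of a relaxation are

$$V_{K,c}(x)=H\sum_s\mu^x_K(s)\langle\pi^x_s,c_s\rangle,\qquad \mathrm{slack}(x)=H(1-|\mu_K^x|)+V_{K,r-c}(x).$$

Since $r\in[0,1]$ and $c\le r$,

$$0\le V(x)-V_{K,c}(x)\le\mathrm{slack}(x).\tag{4}$$

Finally, let $\Sigma(\mu)=\sum_s\mu(s)\Phi_s^\top\Phi_s$. The following standard bounds are proved in Appendix C.

**Lemma 1.** *Let $x,y\in\mathcal X$ and $K'\subseteq K$.*

*(a) Both $\|\mu^y_K-\mu^x_K\|_1$ and $\frac1H|V_{K,r}(y)-V_{K,r}(x)|$ are at most $H\beta\|y-x\|_{\Sigma(\mu_K^x)}$.*

*(b) We have $\mu^x_{K'}\le\mu^x_K$ and $\|\mu^x_K-\mu^x_{K'}\|_1\le H\mu_K^x(K\setminus K')$.*

### 2.1 The algorithm

A draw from a sub-probability measure $\mu$ returns a dummy state $\bot$, with $\Phi_\bot=0$, with probability $1-|\mu|$. For independent draws $s_1,\dots,s_n\sim\mu$, define

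$$f(s_1,\dots,s_n)=\log\det\Big(I+\frac1\lambda\sum_{i=1}^n\Phi_{s_i}^\top\Phi_{s_i}\Big),\qquad\mathcal I(\mu)=\mathbb E f(s_1,\dots,s_n).$$

The algorithm descends the potential

$$F_K(x)=\sum_s\mu_K^x(s)\big[\langle\pi_s^x,r_s\rangle-w_s(x)\big]-\kappa\,\mathcal I(\mu_K^x),\qquad w_s(x)=\alpha\sum_a(\beta+3+\ell^x_{s,a}).$$

The term $\mathcal I$ rewards a policy whose own batches are informative. The term $w$ is a shifted log-barrier.

> **Algorithm 1: PMD with pruning (on-policy)**
>
> Start from any $x\in\mathcal X$. At the start of each *epoch*, set $K\gets\mathcal S$ and $W\gets I$. An epoch repeats the following until it has made $T$ moves.
>
> 1. Compute an estimate $\widehat\Sigma$ of $\Sigma(\mu_K^x)$, and set $\Lambda=\widehat\Sigma+2\lambda I$.
> 2. *Prune.* If $\Lambda^{-1}\not\preceq W$, set $K\gets\{s\in K:\|\Phi_s\Lambda^{-1/2}\|\le L\}$ and $W\gets W+\Lambda^{-1}$, and go back to line 1.
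> 3. Compute an estimate $\hat g$ of $\nabla F_K(x)$, and let $u\in\arg\min\{\langle\hat g,u\rangle:x+u\in\mathcal X,\ \|u\|_\Lambda\le\tau\}$.
> 4. If $\langle\hat g,u\rangle\ge-\theta\tau$, **return** $x$. Otherwise *move*: $x\gets x+u$.

For a linear class, $\|u\|^2_{\Sigma(\mu)}=\sum_s\mu(s)\|\pi_s^{x+u}-\pi^x_s\|^2$. Up to the ridge term, line 3 is thus the trust-region form of the Euclidean step (1), applied to $F_K$. It is a convex program whenever $\mathcal X$ is convex, including for log-linear classes. The set $K$ is stored as a list of matrices, and membership is tested as states are encountered.

**Parameters.** Given $\delta\in(0,1]$ and an integer $\iota\ge1$, set

$$\varepsilon=\frac{\delta}{3H},\quad\alpha=\frac{\varepsilon}{A(\beta+3)},\quad\kappa=\frac\varepsilon\iota,\quad n=\Big\lceil\frac{2H}\kappa\Big\rceil,\quad\sigma=\frac1{4n\iota},\quad G=nH\beta,$$

$$L=\frac{100\,G\beta\iota^{3/2}Hd}{\alpha\sigma},\quad\omega=\frac{\iota Hd}{L^2},\quad\theta=\frac{\alpha}{8\beta L\sqrt\iota},\quad\tau=\frac{\theta}{10G^2L^2\iota},$$

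$$\xi=L\sqrt\iota\,\tau,\quad\lambda=\frac{\tau^2}{48D^2},\quad T=\Big\lceil\frac{4n\omega}{\theta\tau}\Big\rceil.$$

These quantities and their inverses are polynomially bounded in $\iota,d,A,H,\beta,D,1/\delta$. We may therefore fix $\iota=O(d\log(2dAH\beta D/\delta))$ such that

$$\iota>d\log_2(1+n/\lambda).\tag{5}$$

Then $f\in[0,\iota]$, $w_s\in[3\alpha A,\varepsilon]$ and $F_K\in[-1,1]$. Substitution also gives $L^2\ge2n$, $\beta\xi\le1$, and

$$\tfrac52G^2\xi^2+2D\lambda\le\tfrac12\theta\tau,\qquad\omega+TH\beta\tau\le\sigma\le\tfrac\varepsilon2,\qquad12\lambda D^2+H\beta\tau\xi^2\le\tfrac12\tau^2.\tag{6}$$

For the middle inequality, note that $TH\beta\tau\le4G\omega/\theta+H\beta\tau$, and that each of $\omega$, $4G\omega/\theta$ and $H\beta\tau$ is at most $\sigma/3$.

## 3 Convergence of Policy Mirror Descent to a trap

**Theorem 1.** *Fix any episodic MDP, any linear or log-linear class, and $\delta,\zeta\in(0,1)$. With probability at least $1-\zeta$, Algorithm 1 halts after $\mathrm{poly}(d,A,H,\beta,D,1/\delta,\log(1/\zeta))$ episodes, arithmetic operations and solutions of line 3. Its output $\hat x$ satisfies $|V(\hat x)-V(\bar x)|\le\delta$ for some $\delta$-trap $\bar x$. In particular,*

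$$V(\hat x)-V^\star(\Pi)\le\Gamma(\delta)+\delta.$$

The trap $\bar x$ is used only in the analysis. It may depend on states that the learner never sees.

**Analysis overview.** A small gradient can be cancelled by a small change of costs only in directions that the current policy covers. Coverage by past policies does not help, because stationarity is an on-policy notion. We therefore stop episodes at poorly covered states. Doing so changes the gradient, so the policy moves, and further states may lose coverage.

The main task is to show that this process makes progress. Section 3.1 shows that $\mathcal I$ gives a large bonus to every pruned state. In Section 3.2 we deduce that restoring those states never increases the potential, while pruning costs only a fixed amount per epoch. Section 3.3 shows that an exact trap lies near the point where the algorithm halts.

### 3.1 The information in a batch

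The function $\mathcal I$ is a polynomial in $\mu$, with partial derivatives

$$b_\mu(s)=n\,\mathbb E\big[f(s_1,\dots,s_{n-1},s)-f(s_1,\dots,s_{n-1},\bot)\big].$$

**Lemma 2.** *For sub-probability measures $\mu,\mu'$:*

*(a) $0\le b_\mu\le n\iota$ and $\sum_s\mu(s)b_\mu(s)\le\iota$.*

*(b) $\|b_\mu-b_{\mu'}\|_\infty\le n^2\iota\|\mu-\mu'\|_1$.*

*(c) If $\Lambda\succeq\Sigma(\mu)+\lambda I$ and $\|\Phi_s\Lambda^{-1/2}\|>L$, then $b_\mu(s)\ge n$.*

*Proof.* Let $B=\lambda I+\sum_{i<n}\Phi_{s_i}^\top\Phi_{s_i}$. The increment inside the expectation equals $\log\det(I+\Phi_sB^{-1}\Phi_s^\top)$. It lies in $[0,\iota]$ and decreases as $B$ grows.

(a) Add the $n$ draws one at a time. The expected increments are non-increasing and sum to $\mathcal I(\mu)\le\iota$. The quantity $\sum_s\mu(s)b_\mu(s)$ is $n$ times the last increment.

(b) A draw from $\mu$ and a draw from $\mu'$ can be coupled to differ with probability at most $\|\mu-\mu'\|_1$. Apply this to each of the $n-1$ draws.

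(c) Choose $u$ with $\|u\|_\Lambda=1$ and $\|\Phi_su\|>L$. The increment is at least $\log(1+L^2/u^\top Bu)$, and $\mathbb E\,u^\top Bu\le n$. By Jensen's inequality, $b_\mu(s)\ge n\log(1+L^2/n)\ge n\log3$. ∎

The potential is smooth with respect to changes on $K$ alone.

**Lemma 3.** *The gradient $\nabla F_K(x)$ has an unbiased estimator of norm at most $2G$ that uses $n$ episodes of $\pi^x$. Moreover, for $x,x+u\in\mathcal X$,*

$$|F_K(x+u)-F_K(x)-\langle\nabla F_K(x),u\rangle|\le\tfrac52G^2\max_{s\in K}\|\Phi_su\|^2.$$

*Proof.* Run $n$ independent episodes, each stopped outside $K$. In episode $i$, choose a uniformly random layer and record the pair $(s_i,a_i)$ there, or $\bot$ if that step was cut off. Put

$$Y=r(s_1,a_1)-w_{s_1}(x)-\kappa f(s_1,\dots,s_n),$$

with $r=w=0$ at $\bot$. Then $F_K(x)=\mathbb E Y$ and $|Y|\le1$.

Let $\mathcal L$ be the sum of $\ell^x_{s,a}$ over all actions played. It has at most $nH$ terms, all at states of $K$. Writing primes for derivatives along $u$,

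$$F_K'=\mathbb E[Y\mathcal L'+Y'],\qquad F_K''=\mathbb E[Y(\mathcal L'^2+\mathcal L'')+2Y'\mathcal L'+Y''].$$

Let $m=\max_{s\in K}\|\Phi_su\|\le\|u\|$. By (3), on $\operatorname{conv}\mathcal X$ we have $|\mathcal L'|,|Y'|\le Gm$ and $|\mathcal L''|,|Y''|\le G^2m^2$. Thus $Y\nabla\mathcal L+\nabla Y$ is the required estimator, and $|F_K''|\le5G^2m^2$. ∎

### 3.2 Progress over an epoch

In this subsection and the next, assume that every estimate is accurate:

$$\|\widehat\Sigma-\Sigma(\mu_K^x)\|\le\lambda,\qquad\|\hat g-\nabla F_K(x)\|\le\lambda.\tag{7}$$

In particular, $\Sigma(\mu_K^x)+\lambda I\preceq\Lambda\preceq\Sigma(\mu_K^x)+3\lambda I$.

**Lemma 4.** *An epoch contains fewer than $\iota$ prunings. Whenever line 3 is reached, every $u$ with $x+u\in\mathcal X$ and $\|u\|_\Lambda\le\tau$ satisfies*

$$\max_{s\in K}\|\Phi_su\|\le\xi,\qquad|F_K(x+u)-F_K(x)-\langle\hat g,u\rangle|\le\tfrac12\theta\tau.\tag{8}$$

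*Proof.* If $\Lambda^{-1}\not\preceq W$, then $W^{-1/2}\Lambda^{-1}W^{-1/2}$ has an eigenvalue above $1$. Each pruning therefore at least doubles $\det W$. After $j$ prunings, $W\preceq(1+j/\lambda)I$, so $2^j\le(1+j/\lambda)^d$. Since $\iota\le n$, inequality (5) rules out $j=\iota$.

Every $s\in K$ has survived all $j$ prunings, so $\|\Phi_sW\Phi_s^\top\|\le1+jL^2\le\iota L^2$. At line 3 we have $\Lambda^{-1}\preceq W$, and hence $\|\Phi_su\|\le L\sqrt\iota\,\|u\|_\Lambda\le\xi$. The second bound follows from Lemma 3, (6), (7) and $\|u\|\le2D$. ∎

**Lemma 5.** *At all times, $1-|\mu_K^x|\le\sigma$. Every completed epoch decreases $F_{\mathcal S}(x)$ by at least $n\omega$.*

*Proof.* We follow the measure $\mu_K^x$ and the potential $F_K(x)$ through one epoch.

*Prunings.* We have $\sum_s\mu_K^x(s)\|\Phi_s\Lambda^{-1/2}\|_F^2=\operatorname{tr}(\Sigma(\mu_K^x)\Lambda^{-1})\le d$. By Markov's inequality, one pruning removes a set of mass at most $d/L^2$. By Lemmas 1(b) and 4, all prunings together move the measure by at most $\iota Hd/L^2=\omega$ in $\ell_1$.

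By Lemma 2(a), removing mass raises the potential at rate at most $\varepsilon+\kappa n\iota=\varepsilon(1+n)\le n$. The prunings thus raise it by at most $n\omega$ in total.

*Moves.* By (8), each move lowers the potential by at least $\theta\tau/2$. Hence $T$ moves lower it by at least $2n\omega$. By Lemma 1(a), each move changes the measure by at most $H\beta\tau$.

By (6), the whole path of the measure during the epoch has $\ell_1$-length at most $\omega+TH\beta\tau\le\sigma$. It starts at a probability measure, which proves the first claim.

*Restoring the pruned states.* It remains to show that $F_{\mathcal S}(x)\le F_K(x)$ at the end of the epoch. Put $\mu^-=\mu_K^x$ and $\mu^+=\mu_{\mathcal S}^x$, and let $e=1-|\mu^-|\le\sigma$. By Lemma 1(b), $\mu^+\ge\mu^-$ and $\mu^+(\mathcal S\setminus K)\ge e/H$.

Fix $s\notin K$, and let $\tilde\mu$ be the measure just before $s$ was pruned. Lemma 2(c) gives $b_{\tilde\mu}(s)\ge n$. Every $\mu$ on the segment from $\mu^-$ to $\mu^+$ is within $2\sigma$ of $\tilde\mu$. So by Lemma 2(b),

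$$b_\mu(s)\ge n-2n^2\iota\sigma=n/2.$$

Integrating along the segment, and using $b_\mu\ge0$ on $K$, gives $\mathcal I(\mu^+)-\mathcal I(\mu^-)\ge ne/(2H)$. Therefore

$$F_{\mathcal S}(x)-F_K(x)\le e-\frac{\kappa ne}{2H}\le0.\qquad∎$$

### 3.3 From approximate to exact stationarity

**Lemma 6.** *If the algorithm returns $\hat x$, there is a $\delta$-trap $\bar x$ with $|V(\hat x)-V(\bar x)|\le\delta$.*

*Proof.* Fix the final $K$, $\Lambda$ and $\hat g$. Define

$$\mathcal N=\{x\in\mathcal X:\|x-\hat x\|_\Lambda\le\tau\},\qquad z^x=\ell^x-\ell^{\hat x},\qquad R(x)=\frac{\alpha}{2\beta\xi}\sum_s\mu_K^x(s)\|z_s^x\|^2.$$

By (3) and (8), $|z^x_{s,a}|\le\beta\xi$ for all $x\in\mathcal N$ and $s\in K$. Let $\bar x$ minimize $F_K+R$ over the compact set $\mathcal N$, and put $u=\bar x-\hat x$.

*Step 1: the trust region is inactive.* Suppose $\|u\|_\Lambda=\tau$. The halting rule and (8) give $F_K(\bar x)\ge F_K(\hat x)-\frac32\theta\tau$. By (3), Lemma 1(a), (8) and (6),

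$$\sum_s\mu_K^{\bar x}(s)\|z_s^{\bar x}\|^2\ge\sum_s\mu_K^{\bar x}(s)\|\Phi_su\|^2\ge\|u\|^2_{\Sigma(\mu_K^{\hat x})}-H\beta\tau\xi^2\ge\tau^2-12\lambda D^2-H\beta\tau\xi^2\ge\frac{\tau^2}2.$$

Hence $R(\bar x)\ge\alpha\tau^2/(4\beta\xi)=2\theta\tau$. As $R(\hat x)=0$, this contradicts the choice of $\bar x$. So $\|u\|_\Lambda<\tau$, and $\bar x$ is a local minimizer of $F_K+R$ over $\mathcal X$. In particular, it is stationary for $F_K+R$.

*Step 2: the gradient is that of a relaxation.* Evaluate $\mu=\mu_K^{\bar x}$, $\pi$, $z$ and $w$ at $\bar x$. For $s\in K$, define

$$t_{s,a}=\alpha\Big(1-\frac{z_{s,a}}{\beta\xi}\Big)\in[0,2\alpha],\qquad v_s=w_s+\kappa b_\mu(s)-\frac{\alpha}{2\beta\xi}\|z_s\|^2.$$

Write primes for derivatives at $\bar x$ in an arbitrary direction. Since $\ell'=z'=\pi'/\pi$,

$$(F_K+R)'=\sum_{s\in K}\mu'(s)\big[\langle\pi_s,r_s\rangle-v_s\big]+\sum_{s\in K}\mu(s)\sum_a\pi'_{s,a}\Big[r_{s,a}-\frac{t_{s,a}}{\pi_{s,a}}\Big].\tag{9}$$

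Now define a fixed cost function by $c=r$ outside $K$, and

$$c_{s,a}=r_{s,a}-\frac{t_{s,a}}{\pi_{s,a}}-\Big(v_s-\sum_{a'}t_{s,a'}\Big)\qquad(s\in K).$$

Because $w_s\ge3\alpha A$ and $\beta\xi\le1$, we have $v_s\ge2\alpha A\ge\sum_{a'}t_{s,a'}$. Thus $c\le r$, and $(K,c)$ is a relaxation.

We have $\langle\pi_s,c_s\rangle=\langle\pi_s,r_s\rangle-v_s$. Since $\sum_a\pi'_{s,a}=0$, the inner sum in (9) equals $\langle\pi'_s,c_s\rangle$. The right side of (9) is therefore $V_{K,c}'/H$. It follows that $\bar x$ is exactly stationary for $V_{K,c}$.

*Step 3: slack and value.* By Lemmas 1(a) and 5, $1-|\mu|\le\sigma+H\beta\tau\le2\sigma\le\varepsilon$. By Lemma 2(a),

$$\tfrac1HV_{K,r-c}(\bar x)=\sum_s\mu(s)v_s\le\varepsilon+\kappa\iota=2\varepsilon.$$

The slack at $\bar x$ is thus at most $3H\varepsilon=\delta$. Finally, $V-V_{K,r}$ lies in $[0,2H\sigma]$ at both $\hat x$ and $\bar x$, and Lemma 1(a) gives $|V_{K,r}(\bar x)-V_{K,r}(\hat x)|\le H\sigma$. Hence $|V(\bar x)-V(\hat x)|\le3H\sigma\le\delta$. ∎

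### 3.4 Proof of main result

As long as (7) holds, Lemma 5 and $|F_{\mathcal S}|\le1$ allow at most $1+2/(n\omega)$ epochs. By Lemma 4, each epoch computes at most $2T+\iota$ estimates. Let $N$ be the product of these two bounds, which is polynomial in the stated parameters.

Each estimate is an average of independent unbiased samples. The samples are $\Phi_s^\top\Phi_s$ with $s\sim\mu_K^x$, or the estimator of Lemma 3. Condition on the past and apply Hoeffding's inequality to each coordinate. With $O(d^2G^2\lambda^{-2}\log(2dN/\zeta))$ samples, an estimate violates (7) with probability at most $\zeta/N$.

A union bound over the first $N$ estimates shows that, with probability at least $1-\zeta$, the algorithm halts within these estimates and all of them are accurate. Lemma 6 completes the proof. ∎

## 4 Conclusions and outlook

For linear and log-linear classes, vanishing gradients alone do not make agnostic policy learning hard. If a family of instances requires superpolynomially many episodes, it contains suboptimal traps of inverse-polynomial slack. Three questions remain.

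- **General classes.** We use a fixed feature map to bound the number of prunings. We do not know whether a bound on the covering number of $\Pi$ suffices. A positive answer would cover neural networks.
- **Cost-only relaxations.** Outside tree-structured MDPs, we do not know whether Theorem 1 holds when relaxations may not stop the episode.
- **Rates.** The optimal dependence on $d$, $H$ and $\delta$ is open.

## A Traps and Variational Gradient Dominance

### A.1 VGD implies a small trap gap

Here we read (2) with gradients and differences taken in $x$. For linear classes this is exactly the condition of Sherman et al. (2025a).

**Proposition 1.** *If $\mathcal X$ is convex and (2) holds, then $\Gamma(\delta)\le\epsilon_{\rm vgd}+2C_\star H\beta D\delta$.*

*Proof.* Let $x$ be a $\delta$-trap for $(K,c)$. Let $U\ge0$ be the true cost of a trajectory minus its relaxed cost, so that $V-V_{K,c}=\mathbb E U$. By (4), $\mathbb E U\le\delta$ at $x$. The likelihood-ratio formula and (3) give

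$$|\partial_u\mathbb E U|=\Big|\mathbb E\Big[U\sum_h\partial_u\ell^x_{s_h,a_h}\Big]\Big|\le H\beta\|u\|\delta.$$

Since $x$ is stationary for $V_{K,c}$, it follows that $\langle\nabla V(x),x-y\rangle\le2H\beta D\delta$ for all $y\in\mathcal X$. Now apply (2). ∎

### A.2 A small trap gap does not imply a small VGD constant

Say that a linear class satisfies the *cell condition* if $\mathcal S$ can be partitioned into cells with two properties.

1. $\Pi$ is a product, over the cells, of convex sets of policies on each cell.
2. For every $K$ and every cell, the restrictions of the measures $\mu_K^\pi$, $\pi\in\Pi$, to that cell are proportional to one another.

Property 2 holds for singleton cells. It holds in block MDPs, where a state in a given cell is always drawn from that cell's emission distribution, even if costs and transitions depend on the whole state. It also holds under partial observation with perfect recall, where cells are action–observation histories and the policy contributes the same factor to every state in a cell. The factor classes need not contain optimal policies.

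**Proposition 2.** *Suppose that, in every relaxation, every stationary point is $\epsilon$-optimal in $\Pi$ for that relaxation. Then $\Gamma(\delta)\le\epsilon+\delta$. Under the cell condition this holds with $\epsilon=0$.*

For convex $\mathcal X$, it thus suffices that each relaxation satisfy VGD with error $\epsilon$ and *some* finite constant. The size of the constant plays no role.

*Proof.* Let $\pi$ be a $\delta$-trap for $(K,c)$. By (4),

$$V(\pi)\le V_{K,c}(\pi)+\delta\le\min_\Pi V_{K,c}+\epsilon+\delta\le V^\star(\Pi)+\epsilon+\delta.$$

Now assume the cell condition. Let $\pi$ be stationary for $V_{K,c}$, with relaxed action values $Q$, and let $\tilde\pi\in\Pi$. All action probabilities are positive, so $\mu_K^\pi$ and $\mu_K^{\tilde\pi}$ have the same support. Hence $\mu_K^{\tilde\pi}=k_{\mathcal C}\,\mu_K^\pi$ on each cell $\mathcal C$, for some $k_{\mathcal C}>0$. The value difference lemma (Kakade and Langford, 2002) gives

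$$V_{K,c}(\tilde\pi)-V_{K,c}(\pi)=H\sum_s\mu_K^{\tilde\pi}(s)\langle Q_s,\tilde\pi_s-\pi_s\rangle=\sum_{\mathcal C}k_{\mathcal C}\Big[H\sum_{s\in\mathcal C}\mu_K^\pi(s)\langle Q_s,\tilde\pi_s-\pi_s\rangle\Big].$$

Each bracket is the derivative of $V_{K,c}$ toward the in-class policy that switches to $\tilde\pi$ on $\mathcal C$ alone. It is nonnegative by stationarity. ∎

For a separation, take a tabular chain with two actions and floor $p=1/(4H)$. Let the total cost drop by $1$ exactly when all $H$ actions are correct. Then $\Gamma(\delta)\le\delta$. The uniform policy is suboptimal by at least $3/4-2^{-H}$, while the maximum in (2) is at most $H2^{-H}$. For $H\ge2$ and $\epsilon_{\rm vgd}\le1/4$, this forces $C_\star\ge2^H/(4H)$.

### A.3 Exploration followed by gradient dominance

The two cases can be combined. Consider a linear class with convex $\mathcal X=\mathcal X_1\times\mathcal X_2$, and an MDP with two phases.

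- The first phase is cost-free, is governed by $x_1$, and satisfies the cell condition. It ends in a goal state or a failure state.
- The goal is the only entrance to a second MDP, governed by $x_2$, whose value $V_2$ satisfies (2).
- After failure the parameters have no effect, and the total cost is a constant $\bar c\ge1+\max V_2$.

Such an instance may have an exponential VGD constant, and its second phase need not have any closure property.

**Proposition 3.** *In this setting, $\Gamma(\delta)\le\epsilon_{\rm vgd}+4H(1+C_\star\beta D)\delta$.*

*Proof.* Let $P(x_1)$ be the probability of reaching the goal, and let $P^\star$ be its maximum. Then $V(x)=\bar c-P(x_1)(\bar c-V_2(x_2))$. If $P^\star<4\delta$, every policy is $4H\delta$-optimal. So assume $P^\star\ge4\delta$.

Let $x$ be a $\delta$-trap for $(K,c)$. The proof of Proposition 2 shows that $x_1$ minimizes $V_{K,c}(\cdot,x_2)$. By (4),

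$$V(x)\le\bar c-P^\star(\bar c-V_2(x_2))+\delta.\tag{10}$$

Hence $P(x_1)\ge P^\star-\delta$. The episode is stopped with probability at most $\delta$, so it arrives at the goal unstopped with probability at least $P^\star/2$. Therefore $x_2$ is a $(2\delta/P^\star)$-trap of the second MDP. Bound $V_2(x_2)$ by Proposition 1 and substitute into (10). ∎

## B Slack Must Be Measured On-Policy

**Theorem 2.** *For every $m\ge2$ there are a convex linear class, with $A=2$, $d=m^2$, $D=m$ and $p=1/(4m^2)$, and a family of MDPs with $H=m(m+1)$, such that:*

*(a) In each MDP, every relaxation with $\max_{x\in\mathcal X}\mathrm{slack}(x)\le\delta_0:=1/(1000m^6)$ has exactly one stationary point. That point minimizes $V$ over $\Pi$.*

*(b) Any algorithm that runs $N$ episodes, where $N+1\le2^m/(32m)$, has expected suboptimality at least $1/8$ on some MDP in the family.*

**Construction.** We describe rewards, and the cost is one minus the reward. An MDP is specified by keys $k^1,\dots,k^m\in\{0,1\}^m$. It has $m$ levels of $m+1$ layers each.

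Level $j$ begins at an entry state $(j,t)$, with a tag $t\in\{\emptyset\}\cup([m]\times\{0,1\})$. The initial state is $(1,\emptyset)$. A tag $(i,a)$ at level $j$ is *correct* if $a=k_i^{j-1}$, and $\emptyset$ is never correct. From the entry state, the agent is sent to the lock with probability $1/2$, and otherwise to a uniformly random probe $i\in[m]$.

- *Lock.* The agent plays $m$ bits. The state records $j$, $t$ and the bits played so far. If the bits equal $k^j$, the agent receives reward $\mathbb 1\{t\text{ correct}\}$ and moves to $(j+1,\emptyset)$. Otherwise it enters a sink with no further reward.
- *Probe $i$.* The agent plays one bit $a$, idles for $m-1$ steps, and moves to $(j+1,(i,a))$. At level $m$ only, the probe pays $\frac12\mathbb 1\{a=k_i^m\}$.

The episode ends after level $m$. A policy has one probability in $[p,1-p]$ for each pair $(j,i)$. It uses this probability at bit $i$ of lock $j$ and at probe $i$ of level $j$, and it acts uniformly elsewhere. After centering and scaling, this is a linear class with $D=m$, and it does not depend on the keys.

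Let $y_{j,i}$ be the probability of playing the correct bit $k_i^j$, and let $q_j=\prod_iy_{j,i}$. Let $J_{j,t}$ be the expected reward from $(j,t)$. With $q_{m+1}=1$ and $J_{m+1,\emptyset}=0$,

$$J_{j,t}=\frac{q_j}2\mathbb 1\{t\text{ correct}\}+\frac{1+q_j}2J_{j+1,\emptyset}+\frac{q_{j+1}}{4m}\sum_iy_{j,i}.\tag{11}$$

Call level $j$ *solved* if $y_{j,i}=1-p$ for all $i$.

*Proof of (a).* Let $y$ be stationary for such a relaxation. We show by backward induction that every level is solved. Suppose that all levels after $j$ are solved. Then $q_{j+1}\ge3/4$, and (11) gives $\partial J_{j,t}/\partial y_{j,i}\ge1/(8m)$ for all $t$ and $i$.

Consider the policy that solves all levels before $j$ and follows $y$ afterwards. It reaches each entry state of level $j$ with probability at least $\frac34\cdot\frac p{2m}$. Its episode is stopped with probability at most $\delta_0\le p/(8m)$. So it arrives at each entry state unstopped with probability at least $p/(4m)$.

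Let $U_{j,t}\ge0$ be the true cost minus the relaxed cost, accumulated from $(j,t)$ onward under $y$. The slack bound for this hybrid policy gives $\mathbb E U_{j,t}\le4m\delta_0/p$. Coordinate $(j,i)$ is used at most once per episode, so the likelihood-ratio formula gives

$$\Big|\frac{\partial\,\mathbb E U_{j,t}}{\partial y_{j,i}}\Big|\le\frac{4m\delta_0}{p^2}<\frac1{8m}.$$

The relaxed cost from every entry state of level $j$ therefore has a strictly negative derivative in $y_{j,i}$. All policies have the same support, so these states are also reached unstopped with positive probability under $y$. Hence $\partial V_{K,c}/\partial y_{j,i}<0$, and stationarity forces $y_{j,i}=1-p$.

A minimizer of $V_{K,c}$ exists and is stationary, so the fully solved policy is the unique stationary point. Taking $(K,c)=(\mathcal S,r)$ shows that it minimizes $V$. ∎

*Proof of (b).* Draw the keys uniformly at random, and treat one run of the output policy as episode $N+1$. Couple the interaction with a null MDP in which no lock opens and no reward is paid. The two interactions agree until an episode plays the correct key in a lock or reaches a probe of level $m$.

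In the null MDP, the transcript is independent of the keys and each episode enters at most one lock. An episode thus plays a correct key with probability at most $2^{-m}$. It reaches a probe of level $m$ with probability $2^{-m}$.

The total reward of an episode is at most $m$. The output policy therefore has expected reward at most $2m(N+1)2^{-m}\le1/16$. By (11), the solved policy has reward at least $(1-p)^{m+1}/4\ge3/16$. ∎

## C Deferred Proofs

**Proof of (3).** Put $z=\Phi_su$. For a linear class, $\partial_u\ell_{s,a}=z_a/\pi_{s,a}$ and $\partial_u^2\ell_{s,a}=-(z_a/\pi_{s,a})^2$. The floor $p$ holds on all of $\operatorname{conv}\mathcal X$, which gives the first three bounds. The last follows from $|\log a-\log b|\ge|a-b|$ on $(0,1]$.

For a log-linear class, the logits lie in $[-D,D]$, so $\ell\ge-2D-\log A$. Also $\partial_u\ell_{s,a}=z_a-\langle\pi_s,z\rangle$ and $\partial_u^2\ell_{s,a}=-\mathrm{Var}_{\pi_s}(z)$. Finally, $\ell_s^y-\ell_s^x$ is $\Phi_s(y-x)$ plus a multiple of $\mathbf 1$, and these two vectors are orthogonal. ∎

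**Proof of Lemma 1.** (a) Let $\nu_h^x$ be the sub-probability law of $(s_h,a_h)$ in the stopped episode. Transitions and stopping do not increase $\ell_1$ distance, so

$$\|\nu_h^y-\nu_h^x\|_1\le\|\nu_{h-1}^y-\nu_{h-1}^x\|_1+H\sum_{s\in\mathcal S_h}\mu_K^x(s)\|\pi_s^y-\pi_s^x\|_1.$$

Integrating (3) along the segment from $x$ to $y$ gives $\|\pi_s^y-\pi_s^x\|_1\le\beta\|\Phi_s(y-x)\|$. Unrolling the recursion and applying Cauchy–Schwarz bounds every layer by $H\beta\|y-x\|_{\Sigma(\mu_K^x)}$. Both claims follow by averaging over layers.

(b) In each layer, the lost probability is at most the probability that the $K$-stopped episode visits $K\setminus K'$. By a union bound, this is at most $H\mu_K^x(K\setminus K')$. Average over layers. ∎

**Finite-dimensional convex classes are linear.** Let $\Pi$ be compact and convex, of affine dimension $d$, with all probabilities at least $p$. Following Awerbuch and Kleinberg (2008), choose $\pi^0,\dots,\pi^d\in\Pi$ spanning a simplex of maximum volume. By Cramer's rule, every $\pi\in\Pi$ equals $\pi^0+\sum_i\gamma_i(\pi^i-\pi^0)$ with $|\gamma_i|\le1$. Let $\Phi_s$ have columns $(\pi_s^i-\pi_s^0)/\sqrt{2d}$, and put $x=\sqrt{2d}\,\gamma$. This represents $\Pi$ as a linear class with $D=\sqrt2\,d$.
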